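\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PNP}{\ensuremath{\mathsf{P}^{\mathsf{NP}}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\NQP}{\ensuremath{\mathsf{NQP}}}
\newcommand{\Sig}{\ensuremath{\mathsf{\Sigma_2^P}}}
\newcommand{\Pii}{\ensuremath{\mathsf{\Pi_2^P}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HVD}{$\HH$-\textsc{Free Vertex Deletion}}
\newcommand{\CVD}{\textsc{Clique-Free Vertex Deletion}}
\newcommand{\LVD}{\textsc{Linear-Forest-Free Vertex Deletion}}
\newcommand{\problemdef}[3]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
#1\\[3pt] Input: #2\\[2pt] Question: #3\end{minipage}}\end{center}}

\title{On NP-Oracle Kernels for Hitting Subgraphs:\\
A Dichotomy for Hereditary Union-Closed Pattern Classes}
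\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{\PNP-kernel} is a kernel whose algorithm may call a SAT-solver. Molter and Zehavi introduced this notion and tested it on the problem of destroying all $k$-cliques of a graph by deleting $h$ vertices. We ask what happens when the clique is replaced by a $k$-vertex pattern from a class $\HH$, with $h+k$ as the parameter.

We answer this for every hereditary class $\HH$ that is closed under disjoint union. Assuming $\Sig\neq\Pii$, a polynomial \PNP-kernel exists if and only if every component of every pattern either has bounded size or is bipartite with one side of bounded size. In that case no oracle is needed. Along the way, we settle the open case of unweighted cliques negatively, under the same assumption.

Disjoint unions of paths are a special hard case: they admit a \PNP-kernel with $(h+k)^{O(\log k)}$ vertices, although they admit no polynomial one unless $\Sig=\Pii$. Under quasi-polynomial versions of the usual assumptions, this kernel needs the oracle, and its lower bound cannot be proved by an OR-cross-composition.
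\end{abstract}

\section{Introduction}

A kernelization algorithm shrinks an instance, in polynomial time, to a size that depends only on a parameter. For problems beyond \NP, it is reasonable to let this algorithm use a SAT-solver. Molter and Zehavi~\cite{MZ} formalized this idea as \emph{\PNP-kernels}. They also showed that OR-cross-compositions from \Sig-hard problems are evidence against \PNP-kernels of polynomial size.

One of their test cases is \CVD: can we destroy all $k$-cliques of a graph by deleting at most $h$ vertices? For the parameter $h+k$, they gave a lower bound for a weighted variant and left the unweighted problem open.

\paragraph{Which Patterns Can Replace the Clique?}
The same problem makes sense for every class $\HH$ of graphs.

\problemdef{\HVD}{A graph $G$, a pattern $H\in\HH$ with $k$ vertices, and an integer $h$.}{Is there a set $S$ of at most $h$ vertices such that $G-S$ has no subgraph isomorphic to $H$?}

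The parameter is always $h+k$. Since the pattern is part of the input, the problem lies in \Sig. Classical polynomial kernels often fail already for $h=0$, because finding a single copy of $H$ is hard. An oracle removes this obstacle, so one may hope that it yields polynomial kernels for many new classes. We determine whether it does.

\paragraph{Our Contributions.}
Following Jansen and Marx~\cite{JM}, call $\HH$ \emph{small/thin} if there is a constant $c$ such that each component of each graph in $\HH$ has at most $c$ vertices or is bipartite with a side of at most $c$ vertices.

\begin{theorem}\label{thm:main}
Let $\HH$ be closed under induced subgraphs and disjoint unions. If $\HH$ is small/thin, then \HVD{} admits a polynomial kernel without any oracle. Otherwise, it admits no polynomial \PNP-compression, and hence no polynomial \PNP-kernel, unless $\Sig=\Pii$.
\end{theorem}

Thus, on these classes, the oracle gives no new polynomial kernels. It does give a new quasi-polynomial one. We divide the results as follows.

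\begin{itemize}
\item \textbf{Small/Thin Patterns.} A marking procedure gives the polynomial kernel. (See Section~\ref{sec:thin}.)

\item \textbf{Cliques and Patterns with Ports.} A hereditary class that is not small/thin contains an obstruction of one of seven kinds. For six of them we give OR-cross-compositions. One shows that unweighted \CVD{} has no polynomial \PNP-kernel unless $\Sig=\Pii$, which answers the question from~\cite{MZ}. (See Section~\ref{sec:ports}.)

\item \textbf{Linear Forests.} The seventh obstruction consists of the paths. For their disjoint unions we give a \PNP-kernel with $(h+k)^{O(\log k)}$ vertices. Under the quasi-polynomial assumptions in Corollary~\ref{cor:barrier}, no such kernel exists without the oracle, and no \Sig-hard problem OR-cross-composes into this problem. We nevertheless exclude polynomial \PNP-kernels unless $\Sig=\Pii$. To do so, for every constant $J$, we store $r^J$ strings in a graph whose paths have only $O(r^6)$ vertices, so that disjoint paths can read any one of them. (See Section~\ref{sec:forests}.)
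\end{itemize}

\paragraph{Earlier Work on Packing and Hitting Subgraphs.}
The closest result is due to Jansen and Marx~\cite{JM}. They identified the small/thin classes as the hereditary classes for which subgraph \emph{packing} has a polynomial kernel. Packing is in \NP, so their lower bounds say nothing about oracle kernels. We use their list of obstructions. We also borrow their ideas of rerouting thin components through bicliques and of encoding exact covers by packings.

For hitting a fixed $k$-vertex path, \v{C}erven\'y, Choudhary, and Such\'y~\cite{CCS} gave a kernel with $O(h^4k^{2k+9})$ edges, building on Dell and Marx~\cite{DM}. Their bound is better than ours for fixed $k$, but it is exponential when $k$ grows with $h$. Our reduction rule combines their exchange argument with the guards of Jansen, Pilipczuk, and Wrochna~\cite{JPW}, who studied graphs excluding a topological minor. A structural lemma lets us apply the rule to all graphs.

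Compositions whose parameter grows with a small power of the number of instances go back to Dell and van Melkebeek~\cite{DvM}. Finally, a recent argument of Fomin and Golovach~\cite{FG} lets us assume only $\Sig\neq\Pii$, in place of the assumption $\Pii\not\subseteq\Sig/\mathsf{poly}$ used in~\cite{MZ}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Graphs are simple and undirected, and copies of a pattern need not be induced. The set $N(C)$ consists of the vertices outside $C$ with a neighbor in $C$. A \emph{linear forest} is a disjoint union of paths. We treat $H\in\HH$ as a promise and assume $k\ge2$.

\paragraph{Oracle Kernels.}
A \emph{\PNP-compression} of size $g$ is a polynomial-time algorithm with an \NP-oracle that maps an instance with parameter $p$ to an equivalent instance, of length at most $g(p)$, of some fixed language. It is a \emph{\PNP-kernel} if the output is an instance of the same problem with parameter at most $g(p)$. By self-reduction, such an algorithm can also find witnesses for \NP-statements.

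An \emph{OR-cross-composition}~\cite{BJK} maps $t$ instances of length at most $s$, in polynomial time, to one instance with parameter $(s+\log t)^{O(1)}$ whose answer is their OR. It may require that the inputs belong to one of $s^{O(1)}$ efficiently recognizable equivalence classes. As in~\cite{MZ}, it may use an \NP-oracle. We write \NQP{} for nondeterministic time $2^{(\log n)^{O(1)}}$.

\paragraph{Obstructions.}
Each item below defines graphs $F_1,F_2,\dots$, where $F_q$ has $q$ designated \emph{ports}. In the last three items, the lengths of the cycle and path are fixed for the whole family.
\begin{itemize}
\item \emph{Bicliques:} $F_q=K_{q,q}$. The ports form one side.
\item \emph{Subdivided stars:} subdivide each edge of $K_{1,q}$ once. The ports are the new vertices.
\item \emph{Fountains:} attach a path, possibly of length zero, to an odd cycle. Its free end is the \emph{hub}. The ports are $q$ leaves attached to the hub.
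\item \emph{Double brooms:} take a path of odd length, whose ends are the hubs, and attach $q$ leaves to each hub. The ports are the leaves of the first hub.
\item \emph{Opera houses:} take a path of odd length, whose ends are the hubs. The ports are $q$ new vertices adjacent to both hubs.
\end{itemize}

\begin{theorem}[Jansen and Marx~\cite{JM}]\label{thm:ramsey}
A hereditary class that is not small/thin contains all paths, or all cliques, or all members of one family $F_1,F_2,\dots$ listed above.
\end{theorem}

\paragraph{Tutte Decompositions.}
Decomposing a graph into blocks, and the blocks into triconnected components~\cite{Tutte}, gives the following. Every graph $F$ has a tree decomposition in which adjacent bags share at most two vertices, and each bag with at least three vertices is the set of branch vertices of a subdivision, contained in $F$, of a cycle or a $3$-connected graph.

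\section{A Tool for Lower Bounds}

Let $L$ be the following \Sig-complete language. A string encodes a circuit $\phi(x,y)$ and a partial assignment to $x$. It belongs to $L$ if some completion $x$ satisfies $\phi(x,y)=0$ for all $y$. We choose the encoding so that assigning another variable preserves the length. For each length $s$, we can construct in polynomial time a circuit $V$ such that
\[
z\in L\iff \exists x\,\forall y\colon V(z,x,y)=0\qquad(z\in\{0,1\}^s).
\]
The next lemma is the collision argument of Fomin and Golovach~\cite{FG}, moved up one level of the polynomial hierarchy.

\begin{lemma}\label{lem:tool}
Let $t=t(s)$ be efficiently computable. Suppose that, for all large $s$, a \PNP-algorithm maps any $t$ strings of length $s$ to at most $t-2$ bits, which lie in a fixed language if and only if some input lies in $L$. Then the complement of $L$ is accepted in nondeterministic time $(s+t)^{O(1)}$ with an \NP-oracle. In particular, if $t$ is a polynomial, then $\Sig=\Pii$.
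\end{lemma}

\begin{proof}
We maintain a list of strings whose OR equals the answer for the input. In each round, we replace every entry by its two restrictions on the next variable of $x$. We then shorten the list to fewer than $t$ entries by repeating the following step.

Take $t$ entries. They have $2^t-1$ nonempty sublists, each of which we pad to length $t$ by repetition. There are fewer possible outputs than sublists. Guess two different sublists, check that their outputs agree, and delete an entry that occurs in only one of them. If this entry is in $L$, then so is an entry of the other sublist. Hence the OR is preserved.

Once $x$ is fully assigned, guess for each entry a $y$ with $\phi(x,y)=1$.
\end{proof}

\begin{corollary}\label{cor:tool}
Suppose that a \Sig-hard problem OR-cross-composes into $P$. If $P$ has a polynomial \PNP-compression, then $\Sig=\Pii$. If it has a quasi-polynomial one, then $\Pii\subseteq\NQP^{\NP}$.
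\end{corollary}

\begin{proof}
Reduce $t$ instances of $L$ to the hard problem and sort the results into equivalence classes. Compose and compress each class, and output the list of results. For a compression of size $g$, this takes $s^{O(1)}g((s+\log t)^{O(1)})$ bits. Apply Lemma~\ref{lem:tool} with $t$ a sufficiently large polynomial or quasi-polynomial.
\end{proof}

\section{Small/Thin Patterns}\label{sec:thin}

In this section, we prove the positive half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:thin}
If $\HH$ is small/thin, then \HVD{} admits a polynomial kernel.
\end{theorem}

\begin{proof}
Let $c$ be the constant of $\HH$ and let $f=h+k$. For each component $F$ of $H$, we mark $f^{O(1)}$ vertices with the following property: if $|Z|\le f$ and $G-Z$ contains $F$, then it contains a marked copy of $F$. For $|S|\le h$, a copy of $H$ in $G-S$ can then be moved to marked vertices, one component at a time. So the marked vertices induce an equivalent instance.

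Let $B=V(F)$ if $F$ has at most $c$ vertices, and let $B$ be its smaller side otherwise. Consider a partial injective map $\pi$ from $V(F)$ to $V(G)$. Call the vertices in its domain \emph{fixed}. An unfixed vertex is \emph{active} if it lies in $B$ or has an unfixed neighbor in $B$, and \emph{passive} otherwise. All neighbors of a passive vertex are fixed. An \emph{extension} is an embedding of $F$ that agrees with $\pi$.

We run the following procedure, starting from the empty map. Mark the image of $\pi$. For each nonempty subset of this image, mark $2f$ common neighbors, or all of them if there are fewer. Then distinguish two cases.
\begin{enumerate}
\item Some unfixed $b\in B$ has at least $c$ fixed neighbors. Let $T$ be the image of $c$ of them. If $T$ has at least $2f$ common neighbors, stop. Otherwise, recurse on each way of mapping $b$ to one of them.
\item There is no such $b$. If no vertex is active, stop. Otherwise, greedily collect extensions whose images of the active vertices are pairwise disjoint. If $2f+1$ are found, mark them and stop. If not, these images have at most $2fk$ vertices in total. Recurse on each way of mapping one active vertex to one of them.
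\end{enumerate}
Each step fixes a vertex of $B$, or a neighbor of a vertex of $B$ that has fewer than $c$ fixed neighbors. So the depth is at most $c+c^2$, and $f^{O(1)}$ vertices are marked. To find the extensions in polynomial time, try all images of $B$ and compute a bipartite matching for the remaining vertices.

Let $\varphi$ be an embedding of $F$ that avoids $Z$. If $\varphi$ extends $\pi$ and the procedure does not stop, then $\varphi$ extends the map in one of the recursive calls. Hence $\varphi$ extends a map at which the procedure stops.

If it stops in case~1, then $F$ has more than $c$ vertices, so $F$ is a subgraph of $K_{c,k}$. The set $T$ avoids $Z$ and has at least $k$ marked common neighbors outside $Z$. This gives a marked copy.

If it stops in case~2, we first move the passive vertices to marked vertices, one at a time. If a passive vertex has an unmarked image, then the images of its neighbors have $2f$ marked common neighbors. One of these avoids $Z$ and the rest of the current copy. If there are active vertices, we then choose one of the $2f+1$ marked extensions whose active image avoids $Z$ and the current copy, and use it on the active vertices. No edge joins an active vertex to a passive one, so the result is a marked copy of $F$ in $G-Z$.
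\end{proof}

\section{Cliques and Patterns with Ports}\label{sec:ports}

In this section, we handle all obstructions except the paths.

\paragraph{Cliques.}
We modify the selection gadget for the weighted problem in~\cite{MZ}. Each weighted vertex becomes a complete multipartite graph, whose clique number does not drop under $h$ deletions.

\begin{theorem}\label{thm:clique}
A \Sig-hard problem OR-cross-composes into \CVD{} parameterized by $h+k$.
\end{theorem}

\begin{proof}
The problem itself is \Sig-hard~\cite{Rut}. Take instances $(G_i,h,k)$ with $n\ge1$ vertices each. After repeating some, we may index them by $i\in\{0,1\}^m$ with $m\ge1$. Put $k^\star=k+nm$ and $h^\star=h+nm(h+1)$.

To the disjoint union of the $G_i$, add selection sets $W_{j,\beta}$ for $j\in[m]$ and $\beta\in\{0,1\}$. Each consists of $n$ groups of $h+1$ vertices. Any two selection vertices in different groups are adjacent. Join $G_i$ completely to $W_{j,i_j}$ for every $j$. Finally, for each $j$ and each pair in $W_{j,0}\times W_{j,1}$, add $h^\star+1$ private cliques of size $k^\star-2$, completely joined to that pair.

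$(\Rightarrow)$: A solution meets every such pair, so for some $i$ it contains all sets $W_{j,1-i_j}$. It has at most $h$ other vertices, so every group of every $W_{j,i_j}$ keeps a vertex. A surviving $k$-clique of $G_i$ would extend to a $k^\star$-clique. Hence $(G_i,h,k)$ is a yes-instance.

$(\Leftarrow)$: Delete a solution for $G_i$ and all sets $W_{j,1-i_j}$. A remaining clique that meets $G_i$ or a private clique has at most $k^\star-1$ vertices. One that meets another $G_{i'}$ has at most $n+n(m-1)$ vertices, and one of selection vertices has at most $nm$.
\end{proof}

\paragraph{Patterns with Ports.}
For the other families, the pattern will have many components, and deleting almost any vertex of a tight packing would destroy it. We must make all unintended deletions useless. We do this once, for set systems. Given a family $\mathcal S$, call a set \emph{admissible} if it is contained in a member of $\mathcal S$.

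\problemdef{\textsc{Partition Blocking}}{Integers $h$, $p$, and $\Delta>d\ge4$, a set $U$ of size $h+\Delta+pd$, and a family $\mathcal S$ of subsets of $U$.}{Is there an $h$-element set $S\subseteq U$ such that $U\setminus S$ has no partition into one admissible set of size $\Delta$ and $p$ admissible sets of size $d$?}

\begin{lemma}\label{lem:partition}
The language $L$ OR-cross-composes into \textsc{Partition Blocking} parameterized by $|U|$.
\end{lemma}

\begin{proof}
Let the inputs be $z^i\in\{0,1\}^s$ for $i\in\{0,1\}^m$. Call the bits of $\alpha=(i,x)$ \emph{choice variables}, and let $h$ be their number. We express $V(z^i,x,y)=1$ by Boolean constraints given as tables. One table lists all pairs $(i,z^i)$, and the others describe the gates and the output of $V$. Using copying constraints and trivial unary constraints, we ensure that each choice variable occurs in exactly one constraint and each other variable in exactly two.

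Let $d\ge4$ exceed $h$ and all arities. The set $X$ has two elements $e^0,e^1$ for each variable $e$, and $d-a$ private elements for each constraint of arity $a$. Each row of a table becomes a $d$-set. It contains the private elements of its constraint. For a variable $e$ with value $\beta$, it contains $e^\beta$ if this is the first constraint of $e$, and $e^{1-\beta}$ if it is the second. Let $S_\alpha$ consist of the elements $e^{1-\alpha(e)}$ for the choice variables $e$. Then
\begin{equation}\label{eq:rows}
X\setminus S_\alpha\text{ has a partition into rows}\iff\exists y\colon V(z^i,x,y)=1.
\end{equation}
Indeed, such a partition takes one row per constraint, and it covers $e^0$ and $e^1$ correctly exactly when the values of $e$ agree. Also, $|X|-h$ is $d$ times the number of constraints.

Put $\Delta=2+d(|X|+hd+h)$. Let $U$ be the disjoint union of $X$, a set $B$ of size $\Delta$, and sets $Z_0,\dots,Z_h$ of size $\Delta-2$. Fix $B'\subset B$ of size $\Delta-2$. The family $\mathcal S$ consists of
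\begin{itemize}
\item the rows and the set $B$,
\item the sets $B'\cup\{u\}$ for $u\in U\setminus B$, and
\item the sets $Z_j\cup\{e^0,e^1\}$ for all $j$ and all choice variables $e$.
\end{itemize}
The number $p=(|U|-h-\Delta)/d$ is an integer, and $|U|=(s+m)^{O(1)}$. Consider an $h$-element set $S\subseteq U$.

Suppose that $S$ misses both elements of a choice variable $e$. It also misses some $Z_j$, and we take $Z_j\cup\{e^0,e^1\}$ as the large part. We split each other $Z_{j'}\setminus S$ into $d$-sets and fewer than $d$ leftover elements. At most $|X|+hd$ elements outside $B$ remain, and we complete each with $d-1$ elements of $B'\setminus S$. The rest lies in $B$ and has size divisible by $d$. So $S$ is not a solution.

Otherwise $S=S_\alpha$ for some $\alpha$, and the large part must be $B$. Every other part is a row or a subset of some $Z_j\cup\{e^0,e^1\}$. The parts meeting $Z_j$ cover $Z_j$ and at most $h<d$ further elements. Since $d$ divides $|Z_j|$, they cover no further element. Thus a partition exists if and only if $X\setminus S_\alpha$ has a partition into rows. By~\eqref{eq:rows}, a solution exists if and only if some $z^i$ lies in $L$.
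\end{proof}

\begin{theorem}\label{thm:ports}
If $\HH$ is closed under disjoint union and contains one of the families $F_1,F_2,\dots$ with ports, then $L$ OR-cross-composes into \HVD.
\end{theorem}

\begin{proof}
Take the instance from Lemma~\ref{lem:partition}. Start with $U$ as an independent set. For each $A\in\mathcal S$, add $h+p+1$ copies of $F_{|A|}$, called \emph{gadgets}, and identify the ports of each with $A$. This gives $G$. The pattern $H$ consists of one $F_\Delta$ and $p$ copies of $F_d$, so $h+k=O(|U|)$.

We claim that, for $q\ge4$, every copy of $F_q$ in $G$ contains an admissible $q$-set or more than $q$ elements of $U$.

For bicliques and subdivided stars, $G$ is bipartite with side $U$, and the neighborhood of each vertex outside $U$ is admissible. This proves the claim for bicliques, and for subdivided stars centered outside $U$. A subdivided star centered in $U$ has its center and all $q$ leaves in $U$.

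For the other families, it suffices to show that some hub of the copy is a gadget hub adjacent to ports. Such a vertex has exactly as many neighbors outside $U$ as the degree of a hub of $F_q$ minus $q$, so the copy contains $q$ of its ports. Note that all vertices outside $U$, except gadget hubs, have degree at most three.
\begin{itemize}
\item \emph{Fountains.} The only odd cycles of $G$ are the gadget cycles. If the attached path has length $\tau$, then $U$ is at distance $\tau+1$ from them. So the hub of the copy is outside $U$.
\item \emph{Double brooms.} The graph $G$ is bipartite with all of $U$ on one side. One hub of the copy lies on the other side, where only first hubs of gadgets have degree above two.
\item \emph{Opera houses.} Let the path have length $\tau$. An odd path between elements of $U$ has an odd subpath between elements of $U$ whose interior avoids $U$. This subpath has length $\tau+2$. So the hubs of the copy are not both in $U$.
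\end{itemize}
This proves the claim.

If $S$ solves \textsc{Partition Blocking}, then $|U\setminus S|=\Delta+pd$. By the claim, a copy of $H$ in $G-S$ would give a forbidden partition. Conversely, suppose there is no such solution, and let $S'$ be any set of at most $h$ vertices of $G$. Extend $S'\cap U$ to an $h$-element subset of $U$ and take a partition of the rest. For each part, choose its own gadget that contains it and has no vertex of $S'$ outside $U$. These gadgets give a copy of $H$ in $G-S'$.
\end{proof}

\section{Linear Forests}\label{sec:forests}

In this section, $\HH$ is the class of linear forests, and we call the problem \LVD.

\subsection{A Quasi-Polynomial Oracle Kernel}

\begin{theorem}\label{thm:upper}
\LVD{} admits a \PNP-kernel with $(h+k)^{O(\log k)}$ vertices.
\end{theorem}

An \emph{$(m,b)$-family} in a graph consists of $m$ disjoint vertex sets, each with at least $b$ vertices and at most four neighbors. We first show that a large graph without long paths has such a family once a few vertices are removed.

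\begin{lemma}\label{lem:structure}
Let $b\ge k$ and $m\ge2$, and put
\[
n_1=5m(b+4)^3,\qquad n_0=(n_1+k)(2m)^{\lceil\log_{4/3}k\rceil}.
\]
Every graph $G'$ with at least $n_0$ vertices and no $k$-vertex path has a set $W$ with $|N(W)|\le2k$ such that $G'[W]$ has an $(m,b)$-family.
\end{lemma}

\begin{proof}
\emph{Step 1: Subgraphs without a family.}
Let $F$ be a subgraph of $G'$ with no $(m,b)$-family, and root a Tutte decomposition of $F$. Call a bag \emph{big} if it has at least $b+4$ vertices. We claim that there are fewer than $2m$ big bags, and that there is at least one if $|V(F)|\ge n_1$.

For a node $x$, let $\partial x$ be the intersection of its bag with its parent's bag, which is empty at the root. Suppose some nodes are selected. Assign each vertex to the first selected node, if any, on the way from its topmost bag to the root. We cannot select $2m$ or more nodes that each receive at least $b+2$ vertices. Indeed, at least half of the selected nodes $x$ are the nearest selected proper ancestor of at most one selected node $y$. For each such $x$, take its assigned vertices and remove $\partial y$ if $y$ exists. The resulting sets are disjoint, have at least $b$ vertices, and have all neighbors in $\partial x\cup\partial y$. They would form a family.

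Selecting the big bags proves the first part of the claim. Now suppose there is no big bag. Group the children $y$ of each node by $\partial y$, and attach each group through a binary tree whose bags equal that set. Every node now has at most $(b+4)^2$ children. Going upwards, select a node whenever it would receive at least $b+2$ vertices. Each selected node receives at most $2(b+4)^3$ vertices, and fewer than $b+2$ stay unassigned. If $|V(F)|\ge n_1$, we select at least $2m$ nodes, which is impossible.

\emph{Step 2: Cores.}
A \emph{core} of $F$ is the set of branch vertices of a subdivision in $F$ of a $3$-connected graph with at least $b+4$ vertices. Cycles of $F$ have fewer than $k$ vertices, so every big bag is a core. No two vertices of a core can be separated by deleting at most two other vertices. Hence any two share a bag. By the Helly property of subtrees, every core lies in a big bag.

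\emph{Step 3: Growing a cycle.}
Order $V(G')$ by the preorder of a depth-first search forest. Each vertex has fewer than $k$ ancestors. For an interval $I$, let $W(I)$ be the set of vertices of $I$ whose descendants all lie in $I$. Every vertex of $I\setminus W(I)$ is an ancestor of the first vertex after $I$. Every other neighbor of $W(I)$ is an ancestor of the first vertex of $I$. Thus $|W(I)|\ge|I|-k$ and $|N(W(I))|\le2k$.

Suppose that no $G'[W(I)]$ has an $(m,b)$-family. We show by induction that, if $|I|=(n_1+k)(2m)^j$, then $G'[W(I)]$ has a cycle through at least $3(4/3)^j$ vertices of one of its cores. For $j=\lceil\log_{4/3}k\rceil$, this is a contradiction.

For $j=0$, Step~1 gives a core, and its subdivision contains such a cycle. For $j>0$, split $I$ into $2m$ equal intervals. By induction, we obtain $2m$ cores with pairwise disjoint cycles. All are cores of $F=G'[W(I)]$, so two of them lie in the same big bag $K$. Let $O_1,O_2$ be their cycles.

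Each cycle contains at least three vertices of the core $K$, so no two vertices separate the cycles in $F$. Menger's theorem gives three disjoint paths between them. For any two of these paths, form a cycle using, on both $O_1$ and $O_2$, the arc that contains the end of the third path. The three resulting cycles cover each vertex of $O_1\cup O_2$ at least twice. So one of them contains at least $\frac23\cdot2\cdot3(4/3)^{j-1}=3(4/3)^j$ vertices of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Using the oracle, greedily collect disjoint $k$-vertex paths. Each contains $H$, so if we find $h+1$ of them, we output their union as a no-instance. Otherwise we obtain a set $X$ of at most $hk$ vertices such that $G-X$ has no $k$-vertex path. Put
\[
a=hk+2k,\qquad m=k(a+1)^2(h+k)+1,\qquad b=4k^4\bigl(k(a+5)^2+1\bigr)^8+1.
\]
If $G-X$ has fewer than $n_0=(h+k)^{O(\log k)}$ vertices, we are done. Otherwise we delete one vertex without changing the answer, and start again.

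Apply Lemma~\ref{lem:structure} to $G-X$, and let $A=X\cup N(W)$. This shows that there are a set $A$ of at most $a$ vertices and disjoint sets $C_1,\dots,C_m$ outside $A$, with $|C_i|\ge b$ and $|N(C_i)\setminus A|\le4$. These conditions can be checked in polynomial time, so the oracle finds such sets.

A \emph{type} is a triple $(u,v,\ell)$ with $u,v\in V(G)\cup\{\bot\}$ and $\ell\in[k]$. A path \emph{realizes} it if it has $\ell$ vertices, its first vertex is adjacent to $u$, and its last vertex is adjacent to $v$. The symbol $\bot$ imposes no condition. For each type with $u,v\in A\cup\{\bot\}$, reserve $h+k$ of the sets $C_i$ that contain a realization, or all of them if there are fewer. By the choice of $m$, some set $C=C_i$ is never reserved. Let $Y=N(C)\setminus A$.

A \emph{segment} of a copy of $H$ is a maximal subpath inside $C$. Its type records its number of vertices and the vertices before and after it in the copy, with $\bot$ for a missing one.

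\emph{Claim.} If $|S|\le h$ and $G-S$ contains $H$, then it contains a copy in which the type of every segment includes a vertex of $Y$.

Take a copy with the fewest vertices in $C$. If a segment violates the claim, then $h+k$ sets were reserved for its type, since $C$ was not. One of them avoids $S$ and the at most $k-1$ vertices of the copy outside $C$. Moving the segment there contradicts minimality. This proves the claim. As $|Y|\le4$, such a copy has at most eight segments.

For each list of at most eight types over $N(C)\cup\{\bot\}$ with total length at most $k$, run the following search, starting with $Z=\emptyset$. Ask the oracle for disjoint realizations in $G[C]-Z$. If they exist, mark their vertices and, if $|Z|<3$, recurse on $Z\cup\{w\}$ for each of these vertices $w$. If the list can be realized avoiding a set $Z^\star$ of at most three vertices, then a marked realization avoids $Z^\star$: follow a branch with $Z\subseteq Z^\star$ for as long as the realization found meets $Z^\star$.

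Each search marks at most $4k^4$ vertices. By the choice of $b$, some $v\in C$ is unmarked, and we delete it. A solution for $G$ clearly gives one for $G-v$. Conversely, let $S$ be a solution for $G-v$.
\begin{itemize}
\item If $|S\cap C|\ge4$, let $S'=(S\setminus C)\cup Y$, so that $|S'|\le h$. If $G-S'$ contained $H$, the claim would give a copy without segments. That copy would avoid both $S$ and $v$. So $S'$ is a solution for $G$.
\item If $|S\cap C|\le3$, suppose that $G-S$ contains $H$. Take a copy as in the claim and replace its segments by a marked realization that avoids $S$. The new copy avoids $v$, a contradiction. So $S$ is a solution for $G$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:barrier}
No \Sig-hard problem OR-cross-composes into \LVD{} unless $\Pii\subseteq\NQP^{\NP}$. Without an oracle, the problem has no quasi-polynomial kernel unless $\mathsf{coNP}\subseteq\NQP$.
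\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:tool}. For the second, let $h=0$ and let $H$ be a path. A kernel then gives a compression of $k$-\textsc{Path}, into which \textsc{Hamiltonian Path} OR-cross-composes by disjoint union. Now use the proofs of Lemma~\ref{lem:tool} and Corollary~\ref{cor:tool} without the variables $y$ and without the oracle.
\end{proof}

\subsection{No Polynomial Oracle Kernel}

\begin{theorem}\label{thm:lower}
\LVD{} admits no polynomial \PNP-compression unless $\Sig=\Pii$.
\end{theorem}

In view of Corollary~\ref{cor:barrier}, we use a different composition for each degree of the polynomial. A \emph{memory} is a graph with distinct \emph{sources} $a_1,\dots,a_w$, each of which has a list of vertex sets called \emph{targets}. A \emph{query} selects one list entry per source. It is \emph{routable} if there are disjoint paths, one from each source to a vertex of its selected target. One-vertex paths are allowed.

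\begin{lemma}\label{lem:memory}
Fix $J\ge2$, let $s\ge2$, and put $r=s^{J^J}$. Given strings $z^i\in\{0,1\}^s$ for $i\in[r]^J$, we can construct in polynomial time a memory and a description of queries $R(i,z)$ such that:
\begin{enumerate}
\item $R(i,z)$ is routable if and only if $z=z^i$;
\item the entry selected for each source is given by a table indexed by one coordinate of $i$ or one bit of $z$;
\item there are $O(r^5)$ list entries in total, and every path has $O(r^6)$ vertices.
\end{enumerate}
The hidden constants depend only on $J$.
\end{lemma}

\begin{proof}
We proceed in stages $j=0,\dots,J$. A memory of stage $j$ stores $r^j$ strings and has $w_j$ sources. The list lengths and query tables do not depend on the stored strings.

A memory of stage $0$ for a string $z'$ consists of $w_0=s$ isolated sources. Source $a_e$ has one target for each $\beta\in\{0,1\}$. This target is $\{a_e\}$ if $z'_e=\beta$, and empty otherwise. The query for $z$ selects entry $z_e$.

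For stage $j\ge1$, take $r$ memories $M_1,\dots,M_r$ of stage $j-1$. Put
\[
w=w_{j-1},\qquad q=s^{J^j},\qquad D=J^{J-j},
\]
so that $q^D=r$. Take $w$ disjoint copies $T_1,\dots,T_w$ of the ordered complete $q$-ary tree of depth $D$. Identify leaf $\ell$ of $T_e$ with source $e$ of $M_\ell$. The root of $T_e$ becomes the new source $e$. Each of its targets is the union of the corresponding targets in $M_1,\dots,M_r$. Add $wD(q-1)$ further sources, called \emph{blockers}. Each is adjacent to all non-root tree vertices, and the singletons of these vertices are its targets.

The query for index $(i,\ell)$ and string $z$ treats the roots as the old query $R(i,z)$ does. In each tree, consider the path from the root to leaf $\ell$. In total, $wD(q-1)$ tree vertices are off these paths but have their parent on one. The query assigns them bijectively to the blockers, in a fixed order. This gives property~2.

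If $R(i,z)$ is routable in $M_\ell$, route each root down to leaf $\ell$ and each blocker along one edge. Conversely, in any routing the paths from the roots avoid the blockers and their assigned vertices. Since their targets lie in $M_1\cup\dots\cup M_r$, each must descend to leaf $\ell$. So every source of $M_\ell$ is occupied by its own path. The only edges leaving $M_\ell$ join these sources to their parents and to blockers. Hence the paths continue inside $M_\ell$ and route $R(i,z)$ there. Property~1 follows by induction.

We have $w_j\le Dq\,w_{j-1}$, and so
\[
w_j=O\bigl(s^{1+J+\dots+J^j}\bigr)=O\bigl(s^{2J^j}\bigr).
\]
Thus there are $O(r^2)$ sources, each with $O(r^3)$ targets.

Let $\lambda_j$ be one more than the largest number of vertices on a path at stage $j$. Adding $n$ vertices to a graph multiplies this quantity by at most $n+1$. Deleting the $w_j$ sources splits the memory into $q$ mutually nonadjacent parts, one for each position at depth one. A part at depth less than $D$ splits in the same way when its $w_{j-1}$ top vertices are deleted. The parts at depth $D$ are the $M_\ell$. Therefore
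\[
\lambda_j\le(w_j+1)(w_{j-1}+1)^{D-1}\lambda_{j-1}
=O\bigl(s^{2J^j}r^{2/J}\bigr)\cdot\lambda_{j-1}.
\]
Since $\lambda_0=2$ and $J+\dots+J^J\le2J^J$, we obtain $\lambda_J=O(r^4\cdot r^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $J$ and take $t=r^J$ instances $z^i$ of $L$, stored in a memory $M$ as in Lemma~\ref{lem:memory}. Call a quantity \emph{small} if it is $O(r^c)$, where $c$ does not depend on $J$ but the hidden constant may. We construct an instance with small parameter whose answer is the OR of the inputs.

\emph{Step 1: Reading the memory with disjoint paths.}
Encode each coordinate of $i$ by $\lceil\log_2 r\rceil$ bits, read modulo $r$. The $h$ bits of $\alpha=(i,x)$ are the choice variables. Introduce a variable $o_T$ for each list entry $T$. Using auxiliary variables, write a CNF formula $\psi$ stating that $V(z,x,y)=1$ and that $o_T$ is true exactly for the entries selected by $R(i,z)$. By properties~2 and~3, and since $s\le r$, the formula is small.

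We extend $M$ to a graph $G_0$ with terminal pairs, adapting Lynch's reduction~\cite{Lynch}.
\begin{itemize}
\item Pair each source $a_e$ with a new terminal $a'_e$. For each entry $T$ of its list, add a \emph{link} vertex $v_T$ adjacent to $a'_e$ and to all vertices of $T$.
\item Add vertices $u_e^0,u_e^1$ for each choice variable $e$.
\item Extend $\psi$ by the clauses $(o_T\vee v_T)$, $(e\vee u_e^0)$, and $(\neg e\vee u_e^1)$. Their second entries are vertices of the graph. Create a further vertex for every occurrence of a literal in a clause.
\item For each variable, add a terminal pair joined by two paths. One runs through the occurrences of its positive literal, and the other through those of its negative literal. Give each path one extra inner vertex.
\item For each clause, add a terminal pair and join both terminals to the vertices of its entries.
\end{itemize}
A \emph{linkage} is a set of disjoint paths joining all terminal pairs. Let $S_\alpha$ consist of the vertices $u_e^{1-\alpha(e)}$. We claim that
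\begin{equation}\label{eq:link}
G_0-S_\alpha\text{ has a linkage}\iff\exists y\colon V(z^i,x,y)=1.
\end{equation}

In a linkage, no path passes through a terminal of another pair. So each variable uses one of its two paths, and we make the literal on the other path true. The second vertex of a clause path is an occurrence of a true literal or a vertex entry of that clause. Hence $\psi$ is satisfied, the choice variables equal $\alpha$, and the links of all unselected entries lie on clause paths. The path from $a_e$ must therefore reach $a'_e$ through its selected link. It cannot contain another link, since all others are occupied, so it stays in $M$ until then. Thus $R(i,z)$ is routable, and $z=z^i$.

Conversely, given $y$, satisfy $\psi$ with $z=z^i$ and route $R(i,z^i)$ in $M$. Route each variable through its false literal. Route each clause through a true literal if it has one, and through its vertex entry otherwise. This proves~\eqref{eq:link}.

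Number the terminal pairs $(\sigma_n,\tau_n)$ for $n\in[N]$. The number of vertices added to $M$ is small. So $N$ and $h$ are small, and we can compute a small $\lambda$ such that all paths of $G_0$ have fewer than $\lambda$ vertices.

\emph{Step 2: Enforcing the pairing and the deletions.}
Put $\mu=(2N+1)\lambda+h$. A \emph{tail} of size $\ell$ is a pendant path of $\ell$ new vertices. We obtain $G$ from $G_0$ as follows.
\begin{itemize}
\item Attach a tail of size $10\mu+n\lambda$ to $\sigma_n$ and one of size $10\mu-n\lambda$ to $\tau_n$.
\item For each choice variable $e$, join $u_e^0$ to $u_e^1$ through $7\mu$ new vertices, and attach a tail of size $7\mu-1$ to each of the two. This forms a \emph{choice path} with $21\mu$ vertices.
\item Add a separate component, the \emph{reservoir}. It consists of a path with $\mu$ vertices, its \emph{spine}, and two tails of size $10\mu$ at each spine vertex.
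\end{itemize}
The pattern $H$ has one \emph{long} path with $21\mu$ vertices and $N$ \emph{short} paths with $20\mu$ vertices each. The parameter $h+k$ is small. We show that $(G,H,h)$ is a yes-instance if and only if some $G_0-S_\alpha$ has no linkage.

$(\Rightarrow)$: Suppose every $G_0-S_\alpha$ has a linkage, and let $|S|\le h$. If $S$ misses a choice path, use it as the long path. At least $\mu-h\ge N$ spine vertices are untouched together with their tails, and these provide the short paths. Otherwise $S$ consists of one vertex from each choice path, so $S\cap V(G_0)\subseteq S_\alpha$ for some $\alpha$. The linkage and the terminal tails provide the short paths, and the reservoir provides the long one. In both cases $S$ is not a solution.

$(\Leftarrow)$: We show that a copy of $H$ in $G-S_\alpha$ yields a linkage. Outside the reservoir, this graph consists of $G_0-S_\alpha$, the terminal tails, and further tails and isolated paths of size at most $7\mu$. A path there meets at most two tails, so it has fewer than $20\mu+(2N+1)\lambda\le21\mu$ vertices. The long path therefore lies in the reservoir. It uses the whole spine, which leaves no room there for a short path.

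A path outside the reservoir that meets at most one terminal tail has fewer than $18\mu$ vertices. So each short path meets two terminal tails, and the short paths pair up all $2N$ terminals. Two $\tau$-tails are too short, so each $\tau_{n'}$ is paired with some $\sigma_n$. The corresponding path has fewer than $20\mu+(n-n'+1)\lambda$ vertices, which forces $n\ge n'$. As the pairing is a bijection, $n=n'$ throughout. This is a linkage in $G_0-S_\alpha$.

\emph{Step 3: Compressing.}
By~\eqref{eq:link}, we have a yes-instance if and only if some $z^i$ lies in $L$. Its parameter is $O(r^c)$ with $c$ independent of $J$. Given a \PNP-compression of size $O((h+k)^\gamma)$, choose $J>c\gamma$. For large $s$, the output has at most $r^J-2=t-2$ bits. Since $t$ is a polynomial in $s$, Lemma~\ref{lem:tool} gives $\Sig=\Pii$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The positive part is Theorem~\ref{thm:thin}. If $\HH$ is not small/thin, apply Theorem~\ref{thm:ramsey}. If $\HH$ contains all paths, then it contains all linear forests, and Theorem~\ref{thm:lower} applies. Otherwise combine Theorem~\ref{thm:clique} or Theorem~\ref{thm:ports} with Corollary~\ref{cor:tool}.
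\end{proof}

\paragraph{Open Questions.}
We have not determined the optimal kernel size for linear forests. Also, Theorem~\ref{thm:upper} covers the case where $H$ is a single path, while our lower bound uses many components. Does hitting all $k$-vertex paths admit a polynomial \PNP-kernel for $h+k$?

\section{Conclusion and Future Work}

Assuming $\Sig\neq\Pii$, we classified the hereditary union-closed pattern classes for which subgraph hitting has a polynomial \PNP-kernel. The oracle does not move the boundary of polynomial kernelization on these classes, but linear forests show what it can do at quasi-polynomial size. The other six kinds of obstruction rule out quasi-polynomial \PNP-kernels unless $\Pii\subseteq\NQP^{\NP}$. It remains to decide which classes that contain all paths and none of these six admit such kernels. Graphs of maximum degree two are a natural first case.

Closure under disjoint union cannot simply be dropped from Theorem~\ref{thm:main}. The induced subgraphs of one family of fountains do not form a small/thin class. However, they have bounded vertex cover number, so they can be detected in polynomial time. The deletion problem is then in \NP, and the oracle solves it outright. A classification of all hereditary classes will have to account for such cases.

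\end{document}
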